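\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ov}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}

\title{On exponential ill-conditioning and GMRES stagnation of a restricted Schwarz method on nearly cubical subdomains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Galvis stated a condition number bound, no worse than that of additive Schwarz, for a one-level restricted additive method for the Poisson equation. We show that this bound is false and determine the worst case near the uniform partition. We divide a cube of dimension $d\ge2$ into $N^d$ cubes and allow small smooth deformations of the central parts of the interfaces. Every subdomain is enlarged, in the maximum norm, by the same width, a fixed fraction (less than one half) of the side. For every sufficiently small fixed bound on the deformations, the largest condition number is $\exp(\Theta(N))$, and the worst-case number of GMRES steps in the energy norm lies between $c(N/\log N)^d$ and $CN^d$. On the same decompositions additive Schwarz has condition number $O(N^2)$ and needs $O(N)$ steps.

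\medskip
\noindent{\bf Keywords:} Restricted Schwarz Methods, Lower Bounds, GMRES, Markov Chains.
\end{abstract}

\section{Introduction}

The restricted additive Schwarz (RAS) preconditioner of Cai and Sarkis \cite{CS} usually needs fewer iterations than the additive Schwarz (AS) preconditioner. It is nonsymmetric, so the variational theory of AS \cite{TW} does not explain this advantage.

Several other approaches have been taken. Frommer and Szyld \cite{FS} proved convergence for $M$-matrices in weighted maximum norms. Efstathiou and Gander \cite{EG} related RAS to the continuous parallel Schwarz iteration, and Sarkis and Dryja \cite{SD} obtained rates in one dimension. There are also negative results: the symmetric part of the AS operator can be indefinite in the Euclidean inner product \cite{CZ}, and RAS need not contract the energy norm \cite{KSA}. These two results limit particular ways of proving convergence, but do not bound iteration counts from below.

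The work closest to ours is that of Galvis \cite{G}. He considers a variant of RAS, written $FE^{T,b}$, in which the \emph{gradients} of the local solutions are restricted to the nonoverlapping subdomains. Using angles between subspaces he arrives at
\begin{equation}\label{claim}
\kappa(FE^{T,b})\le\sqrt{\nu}\sqrt{\rho(\mu)}\,C_FC_E ,
\end{equation}
where $\nu$ and $\rho(\mu)$ measure the number of neighbors and $C_E,C_F$ are stable decomposition constants. For $N^d$ shape-regular subdomains of comparable size and fixed relative overlap, the right side is $O(N^2)$. We know of no published lower bound for this operator.

In this paper we consider small smooth deformations of the central parts of the faces of a cubical partition, with $d\ge2$ and one common overlap width. The constants in \eqref{claim} keep their usual size in this class. Nevertheless, the condition number can be as large as $e^{cN}$ (Theorem \ref{thm:cond}). One tiny eigenvalue need not slow a Krylov method by much, so we also show that many small eigenvalues can be prescribed at once. As a result, GMRES can make almost no progress for $c(N/\log N)^d$ steps, nearly one step per subdomain (Theorem \ref{thm:gmres}). We prove the upper bounds $e^{CN}$ and $CN^d$ for the whole class. Thus the first result is sharp up to the constant in the exponent, and the second up to logarithms.

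The main observation is that the identity minus the adjoint of $FE^{T,b}$ is the transition operator of a Markov chain on the interface. Moving an interface while the overlapping subdomains stay fixed gives the chain a drift, and we use the drift to build traps. A probabilistic reading of Schwarz methods goes back to Lions \cite{L}. We also borrow the moving plane argument \cite{GNN}, periodic correctors \cite{BLP}, the link between traps and small eigenvalues \cite{BEGK}, Nummelin's splitting \cite{Nu}, and the use of Fredholm determinants for Krylov methods \cite{Ne}.

Section \ref{sec:method} defines the method and the decompositions. Section \ref{sec:markov} constructs the Markov chain, and Section \ref{sec:drift} computes its drift. In Section \ref{sec:eig} we prescribe eigenvalues. Section \ref{sec:final} contains the condition number and GMRES estimates.

\section{The restricted method for the Laplace equation}\label{sec:method}

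Let $d\ge2$, $D=(0,N)^d$, $H=H^1_0(D)$ and $a(u,v)=\int_D\nabla u\cdot\nabla v$. Given a partition $\{D_\ell\}$ of $D$ and overlapping subdomains $\Ov_\ell\supset D_\ell$, let $P_\ell$ be the $a$-orthogonal projection onto $H^1_0(\Ov_\ell)$. The AS operator is $\sum_\ell P_\ell$. The restricted operator of \cite[Section 6]{G} is given by
\begin{equation}\label{defT}
a(FE^{T,b}u,v)=\sum_\ell\int_{D_\ell}\nabla P_\ell u\cdot\nabla v\qquad\mbox{for all }u,v\in H,
\end{equation}
and $EF^{T,b}$ is its $a$-adjoint. We write $T$ for either of the two, and $\kappa(T)=\|T\|_{a,a}\|T^{-1}\|_{a,a}$. The GMRES residuals for $T$ satisfy
\[
\|r_n\|_a=\min\{\|q(T)r_0\|_a:\ \deg q\le n,\ q(0)=1\}.
\]
Condition numbers and relative residuals are invariant under dilations, so we work with subdomains of unit size.

Fix $0<\delta<1/2$, put $\varrho=\frac1{10}\min\{\delta,\frac12-\delta\}$, and let $0<\varepsilon\le\varrho$. Divide $D$ into unit cubes $Q_\ell$. An \emph{$\varepsilon$-partition} $\{D_\ell\}$ is obtained by replacing each interior face $f$, with center $c_f$, by the graph $\Gamma_f$ of a smooth function $\zeta_f$ on $f$ such that
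\[
\operatorname{supp}\zeta_f\subset f\cap B(c_f,\varrho),\qquad \|\zeta_f\|_{C^1}\le\varepsilon .
\]
We denote by $\Sigma_f$ the part of $\Gamma_f$ over the disc $f\cap B(c_f,\varrho)$, and put $\Gamma=\bigcup_f\Gamma_f$. The overlapping subdomains are always
\[
\Ov_\ell=\{x\in D:\operatorname{dist}_\infty(x,D_\ell)<\delta\}.
\]
Distance in the maximum norm corresponds to adding layers of elements of a Cartesian mesh. Let $\Ov^0_\ell$ be the box obtained in this way from $Q_\ell$.

For a face $f$ between $Q_\ell$ and $Q_{\ell'}$, \emph{face coordinates} $x=(x_1,x')$ have origin $c_f$ and $Q_\ell\subset\{x_1<0\}$. The dents in $Q_\ell$ are narrower than $\delta$, so $\Ov^0_\ell\subset\Ov_\ell$. In fact $\Ov_\ell$ is the Lipschitz domain formed by $\Ov_\ell^0$ and, for each interior face of $Q_\ell$, the cap
\begin{equation}\label{cap}
\Big\{x:\ \delta\le x_1<\delta+\max_{|y'-x'|_\infty\le\delta}\zeta_f(y')\Big\}.
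\end{equation}
This cap lies in $|x|_\infty\le\delta+\varrho<1/2$.

\begin{remark}[The classical constants]\label{rem:as}
For every $\varepsilon$-partition the usual cut-off functions give $\nu,\rho(\mu)\le3^d$ and $C_E^2,C_F^2\le CN^2$; see \cite{TW,G}. Hence AS has condition number $O(N^2)$, conjugate gradients reaches a fixed tolerance in $O(N)$ steps, and \eqref{claim} would give $\kappa(T)\le CN^2$.
\end{remark}

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $d$ and $\delta$, and on the parameters $t$ and $\alpha$ of Section \ref{sec:drift} once these have been fixed. We always take $N$ sufficiently large.

\section{A Markov chain framework}\label{sec:markov}

Let $g_\ell(x,y)$ be the Dirichlet Green function of $\Ov_\ell$, extended by zero. For a face $f$ between $Q_\ell$ and $Q_{\ell'}$, let $n$ be the unit normal to $\Gamma_f$ pointing into $D_{\ell'}$. Define
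\begin{gather*}
u_f(x,y)=g_{\ell'}(x,y)-g_\ell(x,y),\qquad k(x,y)=\partial_{n(y)}u_f(x,y)\quad(y\in\Gamma_f),\\
Kv(x)=\int_\Gamma k(x,y)v(y)\,dS(y).
\end{gather*}
The singularities cancel, so $u_f$ is harmonic in each variable in $\Ov_\ell\cap\Ov_{\ell'}$. If $y$ is within $\delta/2$ of $f$, then $|u_f(x,y)|\le C$. This is clear for $x\notin\Ov_\ell\cap\Ov_{\ell'}$, and follows for the other $x$ from the maximum principle. Interior estimates, with odd reflection at $\partial D$, then bound the $y$-derivatives near $\Gamma_f$. Thus $|k|\le C$, the kernel is continuous in $x$, and it vanishes unless $|x-y|_\infty<2$.

The ball $B(c_f,2\varrho)$ lies in $\Ov_\ell\cap\Ov_{\ell'}$ and meets no other overlapping subdomain and no other face. Hence every function $Kv$ is harmonic in these balls.

\begin{lemma}[Integral representation]\label{lem:rep}
We have $EF^{T,b}=I-K$ on $H$, and
\begin{equation}\label{transfer}
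\|Kv\|_a\le C\|v\|_{L^1(\Gamma)},\qquad \|Kv\|_\infty\le C\|v\|_{L^2(\Gamma)},\qquad \|v\|_{L^2(\Gamma)}\le CN\|v\|_a .
\end{equation}
\end{lemma}
\begin{proof}
For $u\in H$ the function $u-P_\ell u$ is harmonic in $\Ov_\ell$ and smooth on $\overline{D_\ell}$. By \eqref{defT} and Green's formula,
\[
a(u,v-EF^{T,b}v)=\sum_\ell\int_{D_\ell}\nabla(u-P_\ell u)\cdot\nabla v=\sum_f\int_{\Gamma_f}v\,\partial_n(P_{\ell'}u-P_\ell u)\,dS .
\]
By interior estimates the last expression is at most $C\|u\|_a\|v\|_{L^1(\Gamma)}$, for any $v\in L^1(\Gamma)$. When $-\Delta u\in C_c^\infty(D)$ it equals $\int_D(-\Delta u)Kv$. So $Kv$ is the Riesz representative of this functional of $u$, which gives the identity and the first bound. The second bound holds because $k$ is bounded and has finite range. The third follows from the trace and Friedrichs inequalities.
\end{proof}

\begin{lemma}[Positivity]\label{lem:markov}
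There are $\varepsilon_0,p\in(0,1)$, depending only on $d$ and $\delta$, such that every $\varepsilon_0$-partition has the following properties.
\begin{enumerate}
\item $k\ge0$ and $K1\le1$.
\item If $Q_\ell$ has no face on $\partial D$ and $f$ is one of its faces, then $k(x,y)\ge p/|\Sigma_f|$ for $x\in\overline{D_\ell}$ and $y\in\Sigma_f$.
\item If $Q_\ell$ has a face on $\partial D$, then $K1\le1-p$ on $\overline{D_\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use face coordinates for $f$ and write $\bar y=(-y_1,y')$. By \eqref{cap}, the set $\Ov_\ell\cap\{y_1\ge0\}$ lies in $\Ov_{\ell'}$ and its reflection lies in $\Ov_\ell$. Fix $x\in\Ov_\ell\setminus\Ov_{\ell'}$, so that $x_1<0$, and put $\omega=g_\ell(x,\cdot)$. The function $\Theta(y)=\omega(\bar y)-\omega(y)$ is superharmonic in $\Ov_\ell\cap\{y_1>0\}$ and has nonnegative boundary values. Hence $\Theta\ge0$ there, and $-2\partial_1\omega=\partial_1\Theta\ge0$ on $f$. This gives $k(x,y)\ge0$ for $y\in\Gamma_f\setminus\Sigma_f$.

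For $y\in\Sigma_f$ we need a quantitative version. The positive function $\omega$ is harmonic in $(-\delta,\delta)^d$ and superharmonic in $\Ov^0_\ell$. Harnack's inequality and the minimum principle give $\omega\ge c\,\omega(0)$ on $\{-\delta-\varrho\le y_1\le-\delta,\ |y'|\le2\varrho\}$. So $\Theta\ge c\,\omega(0)$ on the far end of the cylinder $\Ov_\ell\cap\{y_1>0,\ |y'|<2\varrho\}$. Let $(\lambda,e)$ be the first Dirichlet eigenpair of the disc $|y'|<2\varrho$, with $e>0$. Comparison with the harmonic function $c\,\omega(0)\sinh(\sqrt\lambda\,y_1)e(y')$ shows that $-\partial_1\omega(0,y')\ge c\,\omega(0)$ for $|y'|\le\varrho$. Also $|\nabla\omega|+|D^2\omega|\le C\omega(0)$ in $B(0,2\varrho)$. Therefore
\begin{equation}\label{hopf}
k(x,y)\ge(c-C\varepsilon_0)\,g_\ell(x,c_f)\qquad(x\in\Ov_\ell\setminus\Ov_{\ell'},\ y\in\Sigma_f).
\end{equation}
We choose $\varepsilon_0\le\varrho$ so that the coefficient is positive. The same arguments apply to $x\in\Ov_{\ell'}\setminus\Ov_\ell$. In $\Ov_\ell\cap\Ov_{\ell'}$ the function $k(\cdot,y)$ is harmonic, so the maximum principle gives $k\ge0$ everywhere.

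For item 2, let $\Omega$ be the open $\delta/2$-enlargement of $Q_\ell$. By \eqref{hopf}, $k(\cdot,y)\ge c_1>0$ on $\Omega\setminus\Ov_{\ell'}$. Then $\min\{k(\cdot,y),c_1\}$ is nonnegative and superharmonic in $\Omega$, and equals $c_1$ within distance $\varrho$ of the center of $Q_\ell$. It is therefore at least $c$ on $\overline{D_\ell}$.

For $x\in D\setminus\Gamma$, Green's formula with the outward normal gives $-\int_{\partial D_\ell}\partial_ng_\ell(x,\cdot)\,dS=1_{D_\ell}(x)$. Summing over $\ell$ and using continuity, we get
\begin{equation}\label{mass}
1-K1=\sum_\ell\mathrm{hm}_\ell\quad\mbox{in }D,
\end{equation}
where $\mathrm{hm}_\ell$ is the harmonic measure of $\partial D_\ell\cap\partial D$ in $\Ov_\ell$, extended by zero. This completes item 1. Suppose that $x\in\overline{D_\ell}$ is at distance $s\in(0,\delta/2]$ from $\partial D$. The open cube with center $x$ and side $2s$ lies in $\Ov_\ell^0$, and an orthant of one of its faces lies in $\partial D_\ell\cap\partial D$. So $\mathrm{hm}_\ell(x)\ge1/(d2^d)$. Harnack's inequality in $\Ov^0_\ell$ gives a lower bound at the other points of $\overline{D_\ell}\cap D$. Since $K1=0$ on $\partial D$, item 3 follows.
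\end{proof}

Thus $K$, acting on bounded Borel functions, is the transition operator of a Markov chain that is killed with probability $1-K1$. From an interior subdomain the chain reaches the closure of any prescribed face neighbor with probability at least $p$. In a boundary subdomain it is killed with probability at least $p$. In particular,
\begin{equation}\label{kill}
\|K^N\|_\infty\le1-p^N,\qquad\|(I-K)^{-1}\|_\infty\le Np^{-N}.
\end{equation}
The definition of $K$ and Lemma \ref{lem:markov} apply equally to $\varepsilon_0$-partitions of $\R^d$. There $K$ acts on locally bounded functions, and $K1=1$ by \eqref{mass}.

\section{Drift obtained by changing the interfaces}\label{sec:drift}

In this section we work in $\R^d$.

\subsection{Partitions with the same overlapping subdomains}

Put $\varrho_1=\varrho/(4\sqrt d)$ and $A=[-\varrho_1,\varrho_1]^{d-1}$. Fix a smooth $\beta\ge0$ with integral one and support in $A$. Fix also a smooth odd function $\zeta$, supported in $\{|y'|<\varrho\}\setminus A$, with
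\[
\zeta(2\varrho_1\varsigma)=\varsigma_1,\qquad\zeta(3\varrho_1\varsigma)=-\varsigma_1\qquad\mbox{for all }\varsigma\in\{-1,1\}^{d-1}.
\]
We displace each face $f\perp e_m$ in the direction $e_m$ by
\begin{equation}\label{profile}
\zeta_f=t\zeta+s_f\beta,\qquad |s_f|\,\|\beta\|_\infty\le t,
\end{equation}
with both profiles centered at $c_f$. Given $\varepsilon\le\varepsilon_0$, this is an $\varepsilon$-partition for all small $t$.

A closed cube of side $2\delta$ in $\R^{d-1}$ that meets $A$ contains $2\varrho_1\varsigma$ and $3\varrho_1\varsigma$ for some $\varsigma$. At these points $\zeta_f$ takes the values $\pm t$, while $|\zeta_f|\le t$ on $A$. So the maximum and minimum of $\zeta_f$ over the cube do not depend on $s_f$. By \eqref{cap}, \emph{the overlapping subdomains do not depend on the numbers $s_f$}, and neither do the functions $u_f$.

Let $K$ be the operator of the partition \eqref{profile}, and $K_t$ the operator when all $s_f$ vanish. If $v$ is smooth in the balls $B(c_f,2\varrho)$, the divergence theorem applied to $v\nabla_yu_f$ gives
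\begin{equation}\label{variation}
(K-K_t)v(x)=\sum_m\sum_{f\perp e_m}\int_f\int_0^{s_f\beta(y)}\big(\nabla_yu_f(x,\cdot)\cdot\nabla v\big)(y+he_m)\,dh\,dS(y).
\end{equation}

\subsection{The periodic operator}

The operator $K_t$ commutes with integer translations and, since $\zeta$ is odd, with $x\mapsto-x$. On the torus $\R^d/\mathbb Z^d$, item 2 of Lemma \ref{lem:markov} is Doeblin's condition. So there is a unique invariant probability measure $\pi$. With $\langle v\rangle=\int v\,d\pi$,
\begin{equation}\label{doeblin}
\|K_t^nv-\langle v\rangle\|_\infty\le2(1-p)^n\|v\|_\infty\qquad\mbox{for periodic }v .
\end{equation}
The function $K_tx-x$ is periodic and odd, and $\pi$ is even, so its mean is zero. Hence the limit $\phi=\lim_nK_t^nx$ exists. It is continuous, $K_t\phi=\phi$, and $\phi-x$ is periodic. Motivated by \eqref{variation}, we define the periodic functions and the matrix
\[
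b_{mi}(x)=\sum_{f\perp e_m}\int_f\beta(y)\,\nabla_yu_f(x,y)\cdot\nabla\phi_i(y)\,dS(y),\qquad B_{mi}=\langle b_{mi}\rangle .
\]

\begin{lemma}[Nondegenerate drift]\label{lem:B}
The matrix $B$ is invertible for all small $t\ge0$.
\end{lemma}
\begin{proof}
First let $t=0$, so that all subdomains are boxes. Let $\bar x$ be the reflection of $x$ in the grid plane $x_1=0$. We claim that
\begin{equation}\label{refl}
k(x,y)\ge k(\bar x,y)\qquad\mbox{if }x_1>0\mbox{ and }y_1>0.
\end{equation}
The right side vanishes unless $x_1<\delta$ and $y$ lies on a face $f$ of a cube in the layer $0<y_1<1$.

If $f\subset\{y_1=1\}$, then $k(\cdot,y)$ is harmonic in the part $|x_1|<\delta$ of that enlarged cube, and vanishes on its left and lateral walls. The maximum principle in the part $0<x_1<\delta$ gives \eqref{refl}.

If $f\perp e_m$ with $m\ne1$, take first $x\in\Ov_\ell\setminus\Ov_{\ell'}$. Let $p^i_\tau$ be the Dirichlet heat kernels of the intervals whose product is $\Ov_\ell$. Then
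\[
k(x,y)=\int_0^\infty\big[-\partial_{n(y)}p^m_\tau(x_m,y_m)\big]\prod_{i\ne m}p^i_\tau(x_i,y_i)\,d\tau .
\]
We use the reflection principle for an interval: if $h$ and $h'$ lie on the longer side of a point $h_0$, then $p_\tau(h,h')\ge p_\tau(2h_0-h,h')$. With $h_0=y_m$ it shows that the bracket is nonnegative. With $h_0=0$ it gives $p^1_\tau(x_1,y_1)\ge p^1_\tau(-x_1,y_1)$. So \eqref{refl} holds on $\Ov_\ell\setminus\Ov_{\ell'}$, and likewise on $\Ov_{\ell'}\setminus\Ov_\ell$. The maximum principle extends it to $\Ov_\ell\cap\Ov_{\ell'}\cap\{0<x_1<\delta\}$, which proves the claim.

Since $k(x,\bar y)=k(\bar x,y)$, inequality \eqref{refl} shows that $K_0$ preserves the functions that are odd in $x_1$ and nonnegative for $x_1>0$. Thus $\phi_1$ is such a function, and $\phi_1=1$ on the plane $x_1=1$. Let $f\subset\{x_1=0\}$. For $x=c_f+\delta e_1$, the kernel $k(x,\cdot)$ lives on the boundary of a single cube and charges its face in $\{y_1=1\}$. So $\phi_1(x)=K_0\phi_1(x)>0$. Moreover $\phi_1$ is harmonic in $\{|x_1|<\delta,\ |x'-c_f'|_\infty<\frac12-\delta\}$. Hopf's lemma gives $\partial_1\phi_1>0$ on $\Sigma_f$. For $i\ne1$ the function $\phi_i$ is even in $x_1$, so $\partial_1\phi_i=0$ on $\Sigma_f$.

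Extend $\pi$ periodically and put $v_f(y)=\int_{\R^d}u_f(x,y)\,d\pi(x)$. Then $B_{1i}=\int_f\beta\,\nabla v_f\cdot\nabla\phi_i\,dS$. The function $v_f$ is odd in $y_1$, so on $\Sigma_f$ its gradient is $e_1\int k(x,y)\,d\pi(x)$, a positive multiple of $e_1$. Hence $B_{11}>0$ and $B_{1i}=0$ for $i\ne1$. By symmetry, $B$ is a positive multiple of the identity.

It remains to check continuity at $t=0$. Each $\Ov_\ell$ lies between the boxes of margins $\delta$ and $\delta+Ct$. By the maximum principle, $u_f(x,y)$ converges as $t\to0$, uniformly for $x\in\R^d$ and $y$ within $\delta/2$ of $f$. Its $y$-derivatives converge by harmonicity. If we identify $\Gamma_f$ with $f$ by projection, the transition densities on $\Gamma$ therefore converge uniformly. Since \eqref{doeblin} is uniform in $t$, the measure $\pi$ converges in total variation and $\phi$ converges uniformly on $\Gamma$. Finally, $\phi=K_t\phi$ gives convergence of $\nabla\phi$ in $B(c_f,\varrho)$. So $B$ converges.
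\end{proof}

From now on $t\in(0,\varrho/2)$ is fixed so that $B$ is invertible and \eqref{profile} gives $\varepsilon$-partitions. Define the periodic matrix
\[
S(x)=\tfrac12\int_\Gamma k_t(x,y)\,(\phi(y)-\phi(x))(\phi(y)-\phi(x))^T\,dS(y),
\]
where $k_t$ is the kernel of $K_t$. Opposite faces of a subdomain differ by a translation $e_m$, and $\phi(y+e_m)=\phi(y)+e_m$. So Lemma \ref{lem:markov} gives $h^TS(x)h\ge p\,h_m^2/4$ for every $m$. We may therefore replace $\phi$ by $\langle S\rangle^{-1/2}\phi$ in all these definitions. After this change $\langle S\rangle=I$, the matrix $B$ is still invertible, and $\phi$ is an invertible linear map plus a periodic function.

\subsection{Slowly varying displacements}

Let $w:\R^d\to\R$ be smooth, with derivatives of orders one to three bounded by a fixed constant. For a length $L\ge1$ and a small $\alpha>0$ put
\begin{equation}\label{choice}
z(x)=\frac{\phi(x)}L,\qquad\sigma(x)=-\alpha B^{-T}\nabla w(z(x)),\qquad s_f=\sigma_m(c_f)\quad(f\perp e_m).
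\end{equation}
With this choice the chain drifts toward lower values of $w$, in the following sense.

\begin{lemma}[Barriers]\label{lem:barrier}
One can fix $\alpha>0$ so that \eqref{profile} holds and, for all large $L$, there are functions $U,V$ on $\R^d$ with
\begin{align}
(I-K)U&\ge\frac\alpha2|\nabla w|^2-\frac{\Delta w}L-\frac C{L^2},&&|U-Lw|\le C,\label{U}\\
(I-K)V&\ge\Big(\frac{\alpha^2}8|\nabla w|^2-\frac CL\Big)e^{\alpha Lw/2},&&\tfrac12\le Ve^{-\alpha Lw/2}\le2 .\label{V}
\end{align}
Here $w$ and its derivatives are evaluated at $z(x)$.
\end{lemma}
\begin{proof}
By \eqref{doeblin} there are bounded periodic solutions of
\[
(I-K_t)X_{ij}=S_{ij}-I_{ij},\qquad(I-K_t)Y_{mi}=b_{mi}-B_{mi}.
\]
They are smooth in the balls $B(c_f,2\varrho)$, because the right sides and all functions $K_tv$ are. For a smooth $\psi$ on $\R^d$ put
\[
V_\psi=\psi(\phi)+\sum_{i,j}X_{ij}\,\partial_{ij}\psi(\phi)+\sum_{m,i}Y_{mi}\,\sigma_m\,\partial_i\psi(\phi)=V^0+V^1+V^2 .
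\]
Fix $x$. Let $\psi_n$ be the maximum of $|D^n\psi|$ in a ball of sufficiently large fixed radius about $\phi(x)$, and let $\bar\sigma=\alpha|\nabla w(z(x))|+1/L$. At bounded distance from $x$ we have $\sigma=\sigma(x)+O(1/L)=O(\bar\sigma)$. Taylor's formula, the identities $K_t1=1$ and $K_t\phi=\phi$, and \eqref{variation} give, at $x$,
\begin{align*}
(K_t-I)V^0&=\textstyle\sum S_{ij}\partial_{ij}\psi+O(\psi_3),\\
(K_t-I)V^1&=\textstyle\sum(I_{ij}-S_{ij})\partial_{ij}\psi+O(\psi_3),\\
(K_t-I)V^2&=\textstyle\sum(B_{mi}-b_{mi})\sigma_m\partial_i\psi+O(\bar\sigma\psi_2+\psi_1/L),\\
(K-K_t)V^0&=\textstyle\sum b_{mi}\sigma_m\partial_i\psi+O(\bar\sigma\psi_2+\bar\sigma^2\psi_1+\psi_1/L),\\
(K-K_t)(V^1+V^2)&=O(\bar\sigma\psi_3+\bar\sigma\psi_2+\bar\sigma^2\psi_1).
\end{align*}
The constants do not depend on $\alpha$. Adding these lines,
\begin{equation}\label{twoscale}
(K-I)V_\psi=\Delta\psi-\alpha\nabla w\cdot\nabla\psi+O\big(\psi_3+\bar\sigma\psi_2+(\bar\sigma^2+1/L)\psi_1\big).
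\end{equation}

For $U$ take $\psi=Lw(\cdot/L)$. The main term in \eqref{twoscale} is $\Delta w/L-\alpha|\nabla w|^2$, and the error is $O(\alpha^2|\nabla w|^2+|\nabla w|/L+L^{-2})$. Since $|\nabla w|/L\le\alpha^2|\nabla w|^2+(\alpha L)^{-2}$, we get \eqref{U} for small $\alpha$.

For $V$ take $\psi=\exp(\alpha Lw(\cdot/L)/2)$, for which $\psi_n\le C(\alpha^n|\nabla w|^n+1/L)\psi$. The main term is $(-\alpha^2|\nabla w|^2/4+O(1/L))\psi$, and the error is $O(\alpha^3|\nabla w|^3+1/L)\psi$. Also $V_\psi=(1+O(\alpha^2+1/L))\psi$. This gives \eqref{V} for small $\alpha$ and large $L$.
\end{proof}

\section{Prescribed small eigenvalues}\label{sec:eig}

We choose $w$ to be a tilted plane carrying many hills, each with a crater of adjustable depth. A crater traps the chain. The slopes of a hill keep out a chain that has left another crater, and the tilt carries that chain to $\partial D$.

\subsection{Construction of the traps}

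Let $\chi$ be smooth, with $\chi=0$ on $[0,2]$, $\chi=1$ on $[3,\infty)$ and $0\le\chi'\le2$. Let $\Psi\ge0$ be smooth, with $\Psi(\rho)=4\rho^3$ on $[0,3]$, $\Psi>1$ on $[3,4)$, $\Psi=1$ on $[4,5]$, $\Psi<1$ on $(5,6)$ and $\Psi=0$ on $[6,\infty)$. For $\theta\in[0,1]$ put
\[
w_\theta(z)=\chi(|z|)z_1+\int_{|z|}^\infty\big[\Psi(\rho)-4\theta\rho(1-\chi(\rho))\big]d\rho .
\]
Then $w_\theta=\mathrm{const}+2\theta|z|^2-|z|^4$ for $|z|\le2$, and $w_\theta=z_1$ for $|z|\ge6$. Moreover,
\begin{equation}\label{crit}
\Delta w_\theta<0\quad\mbox{at every critical point }z\ne0 .
\end{equation}
Indeed, in $|z|\le2$ such points satisfy $|z|^2=\theta$, and there $\Delta w_\theta=-8\theta$. In $2\le|z|\le3$ there are none, since the gradients of the two terms have lengths at most $7$ and at least $24$. In $|z|\ge3$ they are the points $\rho e_1$ with $4\le\rho\le5$, where $\Delta w_\theta=-(d-1)/\rho$.

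If $c_0>0$ is small and $1\le J+1\le c_0(N/L)^d$, we can choose face centers $x^0,\dots,x^J$ in $D$ at distance at least $C_1L$ from each other and from $\partial D$. Put $z^j=z(x^j)$. We take $C_1$ so large that the balls $|z-z^j|\le7$ are disjoint and their preimages under $z(\cdot)$ lie in $D$, at distance at least $L$ from $\partial D$. For $\theta=(\theta_0,\dots,\theta_J)\in[0,1]^{J+1}$ define
\[
w(z)=z^j_1+w_{\theta_j}(z-z^j)\quad\mbox{if }|z-z^j|\le7,\qquad w(z)=z_1\quad\mbox{elsewhere}.
\]
Applying \eqref{profile} and \eqref{choice} to the interior faces of $D$ gives an $\varepsilon$-partition of $D$. From now on $K$ is its operator. It agrees with the whole-space operator at points at distance more than $3$ from $\partial D$.

\subsection{Reduction to a matrix}

Let $\nu_j$ be the normalized surface measure on the patch $\Sigma_f$ centered at $x^j$. Let $\varphi_j$ be $p/2$ times the indicator function of one closed subdomain adjacent to this patch. Put
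\[
K_*v=Kv-\sum_j\nu_j(v)\varphi_j .
\]
By Lemma \ref{lem:markov}, $K/2\le K_*\le K$ as kernels. So $K_*$ describes a chain that is also killed, with probability $p/2$, in each of the chosen subdomains. Define
\begin{gather*}
W(\lambda)=(I-K_*-\lambda)^{-1},\qquad\Lambda=\|W(0)\|_\infty,\\
h_j=W(0)\varphi_j,\qquad M_{ij}(\lambda)=\nu_i(W(\lambda)\varphi_j).
\end{gather*}
The operator $W(0)$ is positive and $(I-K_*)(1-h_j)\ge0$. Hence $0\le h_j\le1$.

\begin{lemma}[Decoupled traps]\label{lem:traps}
There are $\gamma,C_0>0$ with the following property. If $L\ge C_0\log N$ and $\xi=e^{-\gamma L}$, then for all $\theta$
\begin{gather*}
N^{2d}\le\xi^{-1},\qquad\Lambda\le\xi^{-1},\qquad M_{ij}(0)\le\xi^{99}\quad(i\ne j),\\
1-M_{jj}(0)\le\xi^{99}\ \mbox{ if }\theta_j=1,\qquad1-M_{jj}(0)\ge\xi\ \mbox{ if }\theta_j=0 .
\end{gather*}
\end{lemma}
\begin{proof}
\emph{Step 1: for every $\gamma'>0$ we have $\Lambda\le e^{\gamma'L}$ once $L/\log N$ is large enough.}
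Fix a small $\eta>0$. Call $x$ exceptional if it is within distance $3$ of $\partial D$, or if $|z(x)-z^j|<\eta$ for some $j$. By \eqref{crit} and compactness there is $c_\eta\in(0,1)$, independent of $\theta$, such that $|\nabla w|\ge c_\eta$ or $\Delta w\le-c_\eta$ at all other points. Add a constant to the function $U$ in \eqref{U} so that $0\le U\le CN$ on $\overline D$. For large $L$ we then have $(I-K_*)U\ge c_\eta/(2L)$ at nonexceptional points, and $(I-K_*)U\ge-CN$ everywhere.

From an exceptional point, a path of fewer than $n=\lceil C\eta L\rceil$ neighboring subdomains leads to one where the chain is killed with probability at least $p/2$. So $1-K_*^n1\ge(p/2)^n$ at exceptional points. For a large enough $C$, the function
\[
\widetilde U=U+CN(2/p)^n\sum_{i<n}K_*^i1
\]
therefore satisfies $(I-K_*)\widetilde U\ge c_\eta/(2L)$ on all of $\overline D$. It follows that $\Lambda\le C_\eta N^3e^{C\eta L}$, with $C$ independent of $\eta$. This proves the assertion.

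\emph{Step 2: crossing a shell.}
Consider a shell $\rho_1\le|z-z^j|\le\rho_2<2$ on which $\nabla w\ne0$. There $w$ is radial and monotone. Let $w_-<w_+$ be its values on the two bounding spheres. For large $L$, \eqref{V} gives $KV\le V$ on the shell. Put
\[
Z=\min\{1,\,e^{-\alpha L(w_-+w_+)/4}V\}
\]
on the shell, $Z=1$ beyond the sphere where $w=w_+$, and $Z=0$ beyond the other sphere. One step of the chain changes $z$ by $O(1/L)$. Within $O(1/L)$ of the first sphere $Z=1$, and within $O(1/L)$ of the second $Z\le e^{-cL}$, where $c>0$ depends on the shell. In the rest of the shell $KZ\le Z$, because a minimum of supersolutions is a supersolution. So $(I-K)Z\ge-e^{-cL}$ for the whole-space operator.

If $w$ decreases outward, then $Z$ vanishes outside the outer sphere, and $(I-K_*)Z\ge\varphi_j-e^{-cL}$ on $\overline D$. Applying $W(0)$ gives
\begin{equation}\label{enter}
h_j\le\Lambda e^{-cL}\quad\mbox{where }|z-z^j|>\rho_2 .
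\end{equation}
If $w$ increases outward, then $1-Z$ vanishes outside the outer sphere, and $(I-K_*)(1-Z)\le\varphi_j+e^{-cL}$. Applying $W(0)$ and then $\nu_j$ gives
\begin{equation}\label{leave}
1-M_{jj}(0)\le\Lambda e^{-cL}.
\end{equation}

\emph{Step 3: choice of constants.}
We use \eqref{enter} with the radii $5/4$ and $7/4$, uniformly in $\theta_j$. When $\theta_j=1$ we use \eqref{leave} with the radii $1/4$ and $3/4$. Let $100\gamma$ be an exponent $c$ valid for both shells. With Step 1 and a large $C_0$, this proves every assertion but the last.

Now let $\theta_j=0$ and fix a small $\eta>0$. By \eqref{enter} with the radii $\eta$ and $2\eta$, and by Step 1, we have $h_j\le1/2$ where $|z-z^j|>2\eta$, provided $C_0$ is large in terms of $\eta$. From the support of $\nu_j$, the chain of $K_*$ reaches this region in $n=\lceil C\eta L\rceil$ steps with probability at least $(p/2)^n$. Since $1-h_j\ge K_*^n(1-h_j)$, we obtain $1-M_{jj}(0)\ge\frac12(p/2)^n$. This is at least $\xi$ if we first choose $\eta$ small in terms of $\gamma$ and then choose $C_0$ large.
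\end{proof}

\begin{theorem}[Prescribed eigenvalues]\label{thm:eig}
Let $0<\varepsilon\le\varepsilon_0$ and let $c_0,C_0,\gamma$ be as above. Suppose that $N$ is large, $L\ge C_0\log N$ and $1\le J+1\le c_0(N/L)^d$, and put $\xi=e^{-\gamma L}$. Let $\mu_0,\dots,\mu_J\in[\xi^{30},\xi^{19}]$ have mutual distances at least $\xi^{30}$. Then there is an $\varepsilon$-partition for which $T$ has real eigenvalues $\lambda_j$ and nonzero projections $\Pi_j$ with
\[
|\lambda_j-\mu_j|<\xi^{31},\qquad T\Pi_j=\Pi_jT=\lambda_j\Pi_j,\qquad\|\Pi_j\|_{a,a}\le\xi^{-3}.
\]
\end{theorem}
\begin{proof}
Put $m_j=M_{jj}'(0)=\nu_j(W(0)h_j)$, so that $p/2\le m_j\le\Lambda$. After projection of each $\Gamma_f$ onto $f$, the transition densities depend continuously on $\theta$ in the uniform norm. So the functions $(1-M_{jj}(0))/m_j-\mu_j$ are continuous in $\theta$. By Lemma \ref{lem:traps}, the $j$th function is positive when $\theta_j=0$ and negative when $\theta_j=1$. The Poincar\'e--Miranda theorem states that continuous functions on a cube with these signs have a common zero. We fix such a $\theta$.

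For $i\ne j$ let $a_n=\nu_i(K_*^n\varphi_j)\ge0$. Then $\sum a_n\le\xi^{99}$, and $\sum(n+1)^2a_n\le2\nu_i(W(0)^3\varphi_j)\le2\Lambda^3$. By the Cauchy inequality, $M_{ij}'(0)=\sum(n+1)a_n\le2\xi^{48}$. For complex $|\lambda|\le2\xi^{19}$ we have $\|W(\lambda)\|_\infty\le2\Lambda$ and
\[
W(\lambda)=W(0)+\lambda W(0)^2+\lambda^2W(0)^2W(\lambda).
\]
The $\varphi_j$ have disjoint supports and $J\le\xi^{-1}$. So, in the maximum row sum norm,
\[
I-M(\lambda)=\operatorname{diag}\big(m_j(\mu_j-\lambda)\big)+O(\xi^{35}).
\]
On the circle $|\lambda-\mu_j|=\xi^{31}$ the inverse of the diagonal part has norm at most $C\xi^{-31}$. The same then holds for $I-M(\lambda)$, and for all matrices on the segment between the two. By the argument principle, $\det(I-M(\lambda))$ has exactly one zero $\lambda_j$ inside the circle. It is simple, and it is real because nonreal zeros come in pairs.

Let $\varphi$ be the row $(\varphi_j)$ and $\nu$ the column $(\nu_j)$. If $M(\lambda_j)y=y\ne0$, then $v=W(\lambda_j)\varphi y$ satisfies $\nu v=y$ and $(I-K)v=\lambda_jv$. Furthermore,
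\[
(I-K-\lambda)^{-1}=W(\lambda)+W(\lambda)\varphi\,(I-M(\lambda))^{-1}\nu W(\lambda).
\]
So $\lambda_j$ is a simple pole of the resolvent on bounded functions. Integration over the circle shows that its Riesz projection $\widetilde\Pi_j$ has norm at most $C\Lambda^2$.

By Lemma \ref{lem:rep}, $\Pi_j=(1-\lambda_j)^{-2}K\widetilde\Pi_jK$ is a projection on $H$ with $(I-K)\Pi_j=\Pi_j(I-K)=\lambda_j\Pi_j$. It fixes $v=(1-\lambda_j)^{-1}Kv\in H$, and its norm is at most $CN^{d+1}\Lambda^2\le\xi^{-3}$. This proves the theorem for $EF^{T,b}$. For $FE^{T,b}$ we take adjoints.
\end{proof}

\section{Condition number and GMRES estimates}\label{sec:final}

In both theorems below $d\ge2$, $0<\delta<1/2$ and $0<\varepsilon\le\varepsilon_0(d,\delta)$ are fixed, and $T$ is $FE^{T,b}$ or $EF^{T,b}$. The constants $c,C$ and the threshold for $N$ depend only on $d,\delta,\varepsilon$.

\begin{theorem}[Condition number]\label{thm:cond}
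For large $N$, the operator $T$ is invertible for every $\varepsilon$-partition, and
\[
e^{cN}\le\sup_{\varepsilon\text{-partitions}}\kappa(T)\le e^{CN}.
\]
Moreover, for some $\varepsilon$-partition $T$ has both the eigenvalue $1$ and an eigenvalue in $(0,e^{-cN}]$, so no change of norm removes the exponential growth.
\end{theorem}
\begin{proof}
The inverse of $I-K$ on $H$ is $I+K+K(I-K)^{-1}K$, where the middle factor acts on bounded functions. So \eqref{transfer} and \eqref{kill} give invertibility and the upper bound.

Theorem \ref{thm:eig} with $J=0$, $L=c_0^{1/d}N$ and $\mu_0=\xi^{20}$ gives an eigenvalue in $(0,e^{-cN}]$. A smooth function $u$ supported within distance $\varrho$ of the center of a cube meets only one overlapping subdomain, and $Tu=u$.
\end{proof}

\begin{theorem}[GMRES]\label{thm:gmres}
Let $N$ be large.
\begin{enumerate}
\item There are an $\varepsilon$-partition and an initial residual $r_0\ne0$ such that
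\[
\|r_n\|_a\ge(1-1/N)\|r_0\|_a\qquad\mbox{for all }n\le c\,(N/\log N)^d .
\]
\item For every $\varepsilon$-partition, every $r_0$ and every $n$, we have $\|r_n\|_a\le2^{-n}e^{CN^d}\|r_0\|_a$.
\end{enumerate}
\end{theorem}
\begin{proof}
For item 1, apply Theorem \ref{thm:eig} with $L=C_0\log N$, $J+1=\lfloor c_0(N/L)^d\rfloor$ and
\[
\mu_0=\xi^{30},\qquad\mu_j=j^2\xi^{20}\quad(1\le j\le J).
\]
These values are admissible because $J^2\le N^{2d}\le\xi^{-1}$. Let $v_j$ be a unit vector in the range of $\Pi_j$. The eigenvalues are distinct, so $\Pi_iv_j=0$ for $i\ne j$. Let $e$ be a unit vector in the span of $v_0,\dots,v_J$ that is orthogonal to $v_1,\dots,v_J$. Put
\[
r_0=e+\sum_{j=1}^J\pm\xi v_j,
\]
with signs such that, for $j\ge1$, the coefficient of $v_j$ in the expansion of $r_0$ has modulus at least $\xi$. Then $\|r_0\|_a\le1+N^{-2}$.

Let $q$ be the GMRES polynomial at step $J$. Applying $\Pi_j$ to $q(T)r_0$, whose norm is at most $2$, gives $|q(\lambda_j)|\le2\xi^{-4}$ for $j\ge1$. Let $l_0,\dots,l_J$ be the Lagrange polynomials of the nodes $\lambda_j$. Then $l_0(0)=\prod_{i\ge1}(1-\lambda_0/\lambda_i)^{-1}=1+O(\xi^{10})$. For $i,j\ge1$, replacing the $\lambda$'s by the $\mu$'s changes $\lambda_i/(\lambda_i-\lambda_j)$ by a factor $1+O(\xi^{11})$. Hence, for $j\ge1$,
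\[
|l_j(0)|\le\frac{C\xi^{10}}{j^2}\prod_{\substack{1\le i\le J\\i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{C\xi^{10}}{j^2}\,\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le\frac{2C\xi^{10}}{j^2}.
\]
From $1=q(0)=\sum_jl_j(0)q(\lambda_j)$ we get $q(\lambda_0)=1+O(\xi^6)$. Finally,
\[
\|r_J\|_a\ge a(q(T)r_0,e)=q(\lambda_0)\ge(1-1/N)\|r_0\|_a .
\]
Residual norms do not increase, so item 1 follows.

For item 2 we regard $K$ as an operator on $L^2(\Gamma)$. Its Hilbert--Schmidt norm satisfies $\|K\|_2^2\le CN^d$, and its spectral radius is less than one by \eqref{transfer} and \eqref{kill}. Let $\mathcal D(s)=\det_2(I-sK)=\sum_ja_js^j$ be the regularized determinant. We have
\[
-\log\mathcal D(1)=\sum_{n\ge2}\frac1n\int_{\Gamma^n}k(y^0,y^1)\cdots k(y^{n-1},y^0)\,dS^n .
\]
By cyclic symmetry, we get an upper bound by dropping $1/n$ and integrating only over loops in which $y^0$ has the largest first coordinate. Fix $y^0$ and bound the last factor by $C$ times the indicator of $|y^{n-1}-y^0|_\infty<2$. The sum over $n$ is then at most $C$ times the expected number of visits of the chain to this box before it is killed or enters $\{y_1>y^0_1\}$. After each visit, one of these two events occurs within four steps with probability at least $p^4$. So the expectation is bounded, and $\mathcal D(1)\ge e^{-CN^d}$.

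Carleman's inequality \cite[Section XI.6]{DS} states that, for a Hilbert--Schmidt operator, $\mathcal D(s)$ and $\mathcal D(s)(I-sK)^{-1}$ are entire and bounded by $\exp((1+|s|^2\|K\|_2^2)/2)$. The $n$th Taylor coefficient of the second function is $q_n(K)$, where $q_n(\lambda)=\sum_{j\le n}a_j\lambda^{n-j}$. Cauchy's estimates on $|s|=2$ give
\[
\|q_n(K)\|_{L^2(\Gamma)}+|q_n(1)-\mathcal D(1)|\le2^{-n}e^{CN^d}.
\]
Thus $q_n(1)\ge\mathcal D(1)/2$ once $n$ exceeds a fixed multiple of $N^d$. For such $n$, the polynomial $q(\lambda)=(1-\lambda)q_n(1-\lambda)/q_n(1)$ has degree $n+1$ and $q(0)=1$. By \eqref{transfer}, $\|q(T)\|_{a,a}\le2^{-n}e^{CN^d}$. For smaller $n$ the assertion holds after enlarging $C$.
\end{proof}

By Remark \ref{rem:as}, Theorem \ref{thm:cond} disproves \eqref{claim}, and also every bound that is polynomial in $\nu$, $\rho(\mu)$, $C_E$ and $C_F$. Theorem \ref{thm:gmres} shows that the restricted method can need $cN^{d-1}/(\log N)^d$ times as many steps as AS with the same local solvers.

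\begin{remark}[The angle estimate]
The derivation of \eqref{claim} bounds the maximal angle between $\mathcal N(E)$ and $\mathcal N(F)$ by the angle between two larger null spaces, of which they are the intersections with a common subspace; see the proof of \cite[Theorem 20]{G}. Intersection can increase an angle. For small $s\ne0$ the planes $x_3=sx_1$ and $x_3=sx_2$ are close, yet they meet the plane $x_3=0$ in orthogonal lines.
\end{remark}

\begin{remark}[Scope]
By \eqref{profile}, the deformations in our examples can be taken arbitrarily small in any fixed $C^m$ norm. The results are asymptotic worst-case statements, and we have not estimated the constants. They concern the one-level operator \eqref{defT} in the continuous setting of \cite{G}. We make no claim about two-level variants, or about the original RAS of \cite{CS}, which restricts the local solutions themselves. We do not know whether the logarithm in Theorem \ref{thm:gmres} can be removed.
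\end{remark}

\end{document}
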